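# The Worst-Case Integrality Gap of the Knapsack Intersection Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level $t$ of the knapsack intersection hierarchy of Jozefiak, Shepherd and Weninger strengthens a packing integer program by every cut that can be derived from $t$ of its $m$ rows. They showed that for all-or-nothing flow in trees the worst-case integrality gap decays like $1/t$. We ask how fast it decays for general packing programs, and answer this at every level. For $1\le t<m$ the worst-case gap is $\Theta(L/\ln(2L))$, where $L=m\ln(m/t)$. It is therefore linear in $m$ at level $m^{1-\epsilon}$, of order $m/\log m$ at level $m/2$, and bounded only when $m-t$ is bounded. The same formula holds when the $t$ rows may be arbitrary aggregations of the constraints. For unit profits we also find the leading constant, which falls in steps: the gap is asymptotic to $m/2$ for $1\ll t\ll m^{1/2}$, to $m/3$ for $m^{1/2}\ll t\ll m^{2/3}$, and so on. For fixed $\epsilon$, the linear gap at level $m^{1-\epsilon}$ is attained by instances of polynomial size.

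## 1 Introduction

A *packing integer program* (PIP) is a problem $\max\{w^Tx: Ax\le b,\ x\in\{0,1\}^n\}$ with nonnegative integer data. Let $m$ be the number of rows of $A=(a_{ji})$. We call the variables *items* and $a_{ji}$ the *size* of item $i$ in row $j$. We write $P=\{x\in[0,1]^n:Ax\le b\}$ for the linear relaxation and $P_I$ for its integer hull.

Following Crowder, Johnson and Padberg [5], solvers tighten $P$ with cuts obtained from one row, or a few rows, at a time. Jozefiak, Shepherd and Weninger [9] introduced a hierarchy that contains all such cuts. For $S\subseteq[m]$, let $K_I(S)$ be the convex hull of the 0-1 vectors that satisfy the rows in $S$. Level $t$ of their *knapsack intersection hierarchy* is

$$P^t=\bigcap_{|S|=t}K_I(S).$$

One may also combine rows before deriving cuts. This gives the *$t$-aggregation closure* of Bodur et al. [2], which we take with the variable bounds kept separate:

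$$Q^t=\bigcap_{\Lambda\in\mathbb R_+^{t\times m}}\operatorname{conv}\{x\in\{0,1\}^n:\Lambda Ax\le\Lambda b\}.$$

We have $P_I\subseteq Q^t\subseteq P^t\subseteq P$, and $P^m=P_I$.

The hierarchy is defined in [9] for all PIPs, but its integrality gap is analysed only for all-or-nothing flow in trees. We ask the general question: *how much of the integrality gap is guaranteed to close when cuts may use $t$ of the $m$ rows?*

Let $g(m,t)$ be the supremum of $\max_{P^t}w^Tx\,/\max_{P_I}w^Tx$ over all PIPs with $m$ rows and positive optimum. Let $g_1(m,t)$ be the supremum over PIPs with unit profits. Define $\hat g$ and $\hat g_1$ in the same way with $Q^t$ in place of $P^t$. Among these four quantities, $\hat g_1$ is the smallest and $g$ is the largest.

It is natural to guess $m/t$. On trees with $k$ requests the worst-case gap is $\Theta(k/t)$ [9]. For covering programs, $\lceil m/t\rceil$ is an immediate upper bound: split the rows into groups of at most $t$ and take the union of optimal solutions for the groups. For packing programs the hierarchy converges far more slowly.

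**Theorem 1.** *Let $1\le t<m$ and $L=m\ln(m/t)$. Then*

$$\frac15\cdot\frac{L}{\ln(2L)}\ \le\ \hat g_1(m,t)\ \le\ g(m,t)\ \le\ 10\cdot\frac{L}{\ln(2L)}.$$

Thus cuts from $m^{1-\epsilon}$ rows can leave a gap of $\Omega(\epsilon m)$, and cuts from half of all rows can leave a gap of order $m/\log m$. A constant gap is guaranteed only when all but a constant number of the rows are used together. Aggregation changes none of this.

### 1.1 Leading Constants

Our bounds usually match to first order. In the next theorem $m\to\infty$, and $x\ll y$ means $x=o(y)$.

**Theorem 2.**

1. *Fix an integer $r\ge2$. If $m^{1-1/(r-1)}\ll t\ll m^{1-1/r}$, then $g_1\sim\hat g_1\sim m/r$.*
2. *If $t=m^{1-o(1)}$ and $m-t\to\infty$, then $g_1\sim\hat g_1\sim L/\ln L$.*
3. *In both cases $g\le(2+o(1))g_1$. If $1\ll t\ll\sqrt m$, then $g\sim\hat g\sim m/2$.*

Some values for unit profits are listed below.

| Level $t$ | Asymptotic worst-case gap |
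|---|---|
| $1\ll t\ll m^{1/2}$ | $m/2$ |
| $m^{1/2}\ll t\ll m^{2/3}$ | $m/3$ |
| $m^{2/3}\ll t\ll m^{3/4}$ | $m/4$ |
| $t=\lfloor m/2\rfloor$ | $m/\log_2m$ |
| $t=m-s$ with $1\ll s\ll m$ | $s/\ln s$ |

The steps come from a trade-off. Suppose that every item nearly fills $r$ rows. Then a fractional solution has room for about $m/r$ items. A random set of $t$ rows contains all $r$ rows of an item with probability about $(t/m)^r$. We construct instances in which every two items conflict, but in which missing even one of an item's $r$ rows is enough to hide its conflicts. The best $r$ is roughly the least integer with $(t/m)^r\le r/m$. The upper bound shows that no other construction does better.

### 1.2 Small Instances

The instances behind Theorems 1 and 2 have very many items and very large coefficients. The slow convergence does not depend on this.

**Theorem 3.** *Let $m$ be sufficiently large.*

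1. *For $1\le t\le m/81$, there is a unit-profit PIP with $m$ rows and encoding length $m^{O(\ln m/\ln(m/t))}$ on which $Q^t$ has gap at least $m\ln(m/t)/(36\ln m)$. In particular, for fixed $\epsilon>0$ and $t\le m^{1-\epsilon}$, an instance of polynomial size has gap at least $\epsilon m/36$.*
2. *There is a unit-profit PIP with $m$ rows, at most $m^2$ items, matrix entries in $\{0,1,m\}$ and right-hand sides $m$, on which $P^{\lfloor m/2\rfloor}$ has gap $\Omega(m/\log^2m)$.*

### 1.3 Related Work

To our knowledge, the best previous bounds were $\Omega(m/t)\le g(m,t)\le m+1$. The upper bound is the classical gap of $P$ once items that do not fit alone are removed; see [2, Proposition 6]. The lower bound is proved in [9] using the staircase instances of Chakrabarti, Chekuri, Gupta and Kumar [3]. At $t=m/2$ these bounds leave open everything between a constant and $m$.

Bodur et al. [2] show that for packing problems the one-row closure is within a factor $2$ of the $1$-aggregation closure. They also show that, when every item fits alone, a round of $t$-aggregation cuts improves the bound by a factor of at most $t+1$. This again gives a gap of $\Omega(m/t)$. Dey, Iroume and Wang [6] compare aggregated and original multi-row closures for sign-pattern programs. Dey, Molinaro and Wang [7] bound the strength of cuts that are restricted in their support, rather than in the rows they use.

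We borrow several ideas. The use of geometrically increasing sizes comes from the staircase instances [3]. Items that nearly fill some rows and are tiny in others appear in the LP gap examples of Bansal, Korula, Nagarajan and Srinivasan [1]; see also Chekuri, Quanrud and Torres [4]. Certifying membership in $P^t$ by colouring the items is the method of [9]. Our upper bound averages over a random set of rows, a device that Eisenbrand, Fiorini, Rohwedder and Wei [8] use to approximate Gomory closures of packing polytopes. One step of Proposition 3 is the sorted alteration technique of [1].

Section 2 reduces Theorems 1 and 2 to three explicit inequalities. Section 3 introduces our instances. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 lists what remains open.

## 2 Preliminary Proofs

Fix $1\le t<m$, and put $\lambda=\ln(m/t)$, so that $L=m\lambda$. Let

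$$p_r=\binom tr\Big/\binom mr\qquad(0\le r\le m).$$

This is the probability that a uniformly random $t$-subset of $[m]$ contains a given $r$-subset. It is also the probability that a uniformly random $r$-subset lies in a given $t$-subset. It is nonincreasing in $r$.

**Proposition 1.** *For $1\le r\le m$,*

$$\hat g_1(m,t)\ge\left(\frac1{\lfloor m/r\rfloor}+p_r\right)^{-1}.$$

**Proposition 2.** *For $0\le\ell\le t$,*

$$g_1(m,t)\le\frac m{\ell+1}+\frac1{p_\ell}\qquad\text{and}\qquad g(m,t)\le\frac{2m}{\ell+1}+\frac1{p_\ell}.$$

**Proposition 3.** *We have $g(m,t)\le m/2+m/t+8\sqrt m$.*

Proposition 1 is proved in Section 4, and the other two in Section 5. To apply them we need some estimates. Put $\rho=\ln(2L)/\lambda$, so that $m/\rho=L/\ln(2L)$.

**Lemma 1.**

1. *$p_r\le e^{-\lambda r}$ for all $r$, and $p_r\ge e^{-\lambda r/(1-r/t)}$ for $0\le r<t$.*
2. *$L\ge m-t\ge1$ and $\ln2\le\rho<m$.*
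3. *$\rho/t=\ln(2\lambda t)/(\lambda t)+1/t<2$.*

*Proof.* For $r\le t$ we have $p_r=\prod_{i=0}^{r-1}\frac{t-i}{m-i}$, and $p_r=0$ otherwise. Each factor is at most $t/m$. If $r<t$, each factor is at least $\frac{t-r}{m-r}$, and

$$\ln\frac{m-r}{t-r}=\int_t^m\frac{du}{u-r}\le\frac1{1-r/t}\int_t^m\frac{du}u=\frac\lambda{1-r/t}.$$

This proves (1).

Since $\lambda\ge1-t/m$, we have $L\ge m-t$. If $\lambda\le1$, then $\rho\ge\ln(2L)\ge\ln2$. If $\lambda>1$, then $L>m\ge e^\lambda$, so $\rho>1$. The inequality $\ln(2u)/u\le2/e$ for $u>0$ gives $\rho=m\ln(2L)/L<m$. This proves (2). For (3), use $L=\lambda te^\lambda$ and the same inequality. ∎

*Proof (Theorem 1).* Let $r=\lceil\rho\rceil$. By Lemma 1, $1\le r\le\min\{2\rho,m\}$, so $\lfloor m/r\rfloor\ge m/(2r)\ge m/(4\rho)$. Also $p_r\le1/(2L)\le\ln(2L)/L=\rho/m$. Proposition 1 gives $\hat g_1\ge m/(5\rho)$.

Now let $\ell=\lfloor\rho/4\rfloor$. Then $\ell<t/2$, so

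$$1/p_\ell\le e^{2\lambda\ell}\le\sqrt{2L}\le2L/\ln(2L).$$

Proposition 2 gives $g\le8m/\rho+2m/\rho$. ∎

*Proof (Theorem 2).* In case (1), $p_r\le(t/m)^r=o(1/m)$, so Proposition 1 gives $\hat g_1\ge(1-o(1))m/r$. Since $r$ is fixed and $t\to\infty$, we have $1/p_{r-1}\sim(m/t)^{r-1}=o(m)$. Proposition 2 with $\ell=r-1$ then gives $g_1\le(1+o(1))m/r$ and $g\le(2+o(1))m/r$.

In case (2), $L\to\infty$, so $m/\rho\to\infty$. We also have $\rho\to\infty$, because $\rho\ge\ln(2L)$ when $\lambda\le1$ and $\rho\ge\ln m/\lambda$ when $\lambda>1$. Moreover $\lambda t\ge t(m-t)/m\ge\min\{t,m-t\}/2\to\infty$, so $\rho/t\to0$ by Lemma 1(3).

Proposition 1 with $r=\lceil\rho\rceil$ gives $\hat g_1\ge(1-o(1))m/\rho$, since $p_r\le1/(2L)=o(\rho/m)$. For fixed $0<\epsilon<1$, let $\ell=\lfloor(1-\epsilon)\rho\rfloor$. Then

$$1/p_\ell\le(2L)^{(1-\epsilon)/(1-\rho/t)}=o(L/\ln L).$$

Applying Proposition 2 and letting $\epsilon\to0$ gives $g_1\le(1+o(1))m/\rho$ and $g\le(2+o(1))m/\rho$.

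The last claim of (3) follows from case (1) with $r=2$ and Proposition 3. ∎

## 3 Staircase Preliminaries

### 3.1 Staircase Systems

In the staircase instance of [3], the items are totally ordered and each one leaves too little room for any larger one. We let each row order the items in its own way, and we let an item nearly fill several rows.

An item is now described by a pair $(B,z)$. The nonempty set $B\subseteq[m]$ consists of its *tight rows*, and $z\in\mathbb Z_+^m$ is its vector of *exponents*. We say that $(B',z')$ *blocks* $(B,z)$ *in row* $j$ if $j\in B$ and $z'_j>z_j$.

A *staircase system*, or simply a *system*, is a finite nonempty set of items in which any two items share a tight row or one of them blocks the other. Its *height* is its largest exponent.

For $S\subseteq[m]$, a subset of a system is an *$S$-bundle* if its members have pairwise disjoint sets of tight rows and no member blocks another in a row of $S$. Every single item is an $S$-bundle, and an $S$-bundle has at most $m$ members.

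**Lemma 2 (stacking).** *Let $\mathcal F_1,\dots,\mathcal F_c$ be systems of height at most $H$. Let $\zeta^1,\dots,\zeta^c\in\mathbb Z_+^m$ satisfy $\zeta_j^{k+1}>\zeta_j^k+H$ for all $j$ and all $k<c$. Add $\zeta^k$ to the exponent vector of each item of $\mathcal F_k$. The translated systems are disjoint, their union is a system, and the translate of an $S$-bundle is an $S$-bundle.*

*Proof.* A common translation preserves blocking. An item of a later system has a larger exponent in every row than an item of an earlier system, and so blocks it. ∎

A system $\mathcal G$ of height $h$ defines a unit-profit PIP as follows. Put $\beta=m+1$ and $U=3m\beta^h$. Every right-hand side is $U$, and the size of item $(B,z)$ in row $j$ is

$$\begin{cases}U-m\beta^{z_j}&\text{if }j\in B,\\ \beta^{z_j}&\text{if }j\notin B.\end{cases}$$

**Lemma 3.** *In the PIP of a system, every single item is feasible and the integral optimum is $1$.*

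*Proof.* All sizes lie in $[0,U]$. Two items with a common tight row put a load of at least $2U-2m\beta^h>U$ on that row. If they have no common tight row, then one of them, say $(B',z')$, blocks the other, $(B,z)$, in some row $j$. The load there is at least $U-m\beta^{z_j}+\beta^{z_j+1}>U$. ∎

The *slack* $\sigma_j$ of a set of items is $U$ minus their total size in row $j$.

**Lemma 4.** *Let $X$ be a nonempty $S$-bundle of $\mathcal G$, and suppose that every $(B,z)\in X$ satisfies $\zeta_j\le z_j\le\zeta_j+H$ for all $j$. Then the slacks of $X$ satisfy*

$$\sigma_j\ge\beta^{\zeta_j}\quad(j\in S),\qquad\qquad\sigma_j\ge-m\beta^{\zeta_j+H}\quad(j\in[m]).$$

*Proof.* At most one member is tight in row $j$, and its size is at most $U$. Every other member has size at most $\beta^{\zeta_j+H}$. This gives the second bound.

Let $j\in S$. If a member $(B,z)$ is tight in $j$, then the other members, of which there are at most $m-1$, have size at most $\beta^{z_j}$. Hence $\sigma_j\ge\beta^{z_j}\ge\beta^{\zeta_j}$. If no member is tight in $j$, then $\sigma_j\ge U-m\beta^h\ge\beta^h\ge\beta^{\zeta_j}$. ∎

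### 3.2 Simplex Systems

Fix $1\le r\le m$ and an integer $N\ge1$, and put $q=\lfloor m/r\rfloor$. Let $\pi=(B_1,\dots,B_q)$ be a sequence of disjoint $r$-subsets of $[m]$, which we call *blocks*. Write $z(B)=\sum_{j\in B}z_j$.

Let $Y$ be the set of $z\in\mathbb Z_+^m$ that vanish outside the blocks and have $z(B_l)=N$ for every $l$. Define $Y_k$ in the same way, except that $z(B_k)=N-1$. The *simplex system* is

$$\mathcal F_\pi=\{(B_k,z):k\in[q],\ z\in Y_k\}.$$

Counting the ways to write $N$ and $N-1$ as ordered sums of $r$ nonnegative integers gives

$$\frac{|Y|}{|Y_k|}=\binom{N+r-1}{r-1}\Big/\binom{N+r-2}{r-1}=1+\frac{r-1}N.\tag{1}$$

**Lemma 5.** *$\mathcal F_\pi$ is a system of height at most $N$. If exactly $v$ blocks are contained in $S$, then $\mathcal F_\pi$ can be covered by at most $|Y|+v|Y_1|$ $S$-bundles.*

*Proof.* Two items with the same block share a tight row. For items $(B_k,z)$ and $(B_l,z')$ with $k\ne l$, we have $z'(B_k)=N>z(B_k)$. Hence the second blocks the first in some row of $B_k$.

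For each block $B_k\not\subseteq S$, choose a row $j_k\in B_k\setminus S$. For $y\in Y$, let

$$X_y=\{(B_k,\ y-e_{j_k}):B_k\not\subseteq S,\ y_{j_k}\ge1\},$$

where $e_j$ is the $j$th unit vector. The members of $X_y$ have distinct blocks, and their exponents all agree with $y$ on $S$. So $X_y$ is an $S$-bundle. An item $(B_k,z)$ with $B_k\not\subseteq S$ lies in $X_{z+e_{j_k}}$. The remaining $v|Y_1|$ items are covered by singletons. ∎

### 3.3 Grid Systems

Let $r\ge2$, and let $q\ge3$ be odd with $rq\le m$. Identify $rq$ of the rows with $[r]\times\mathbb Z_q$, and call $\{k\}\times\mathbb Z_q$ the $k$th *layer*. For $\xi\in\{0,\dots,q-1\}^r$, put

$$f_k(\xi)=\sum_{l\ge k}\xi_l-\sum_{l<k}\xi_l\pmod q.$$

The *grid system* has one item for each $\xi$. Its tight rows are $B(\xi)=\{(k,f_k(\xi)):k\in[r]\}$. Its exponent is $\xi_k$ on every row of layer $k$, and $0$ on rows outside the layers.

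**Lemma 6.** *The grid system is a system of height less than $q$, and $\xi\mapsto(f_1(\xi),\dots,f_r(\xi))$ is a bijection onto $\mathbb Z_q^r$. For every $S$, there is an indexed family of $rq^{r-1}$ $S$-bundles in which item $\xi$ occurs exactly $|B(\xi)\setminus S|$ times.*

*Proof.* Distinct items differ in some coordinate $k$. The one with larger $\xi_k$ blocks the other in the latter's tight row of layer $k$. The map is a bijection because $q$ is odd, $f_k-f_{k+1}=2\xi_k$ for $k<r$, and $f_1+f_r=2\xi_r$.

For each $k$ and each grid line in direction $k$, take the items on the line whose tight row in layer $k$ is outside $S$. Every $f_l$ is injective on the line, so these items have disjoint sets of tight rows. Their exponents differ only on layer $k$, where none of them has a tight row in $S$. So they form an $S$-bundle. There are $rq^{r-1}$ lines, and each item lies on one line in each direction. ∎

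## 4 Integrality Gap Lower Bound

We use a fractional form of the colouring argument of [9]. A *fractional cover* of a set $V$ of items is a nonnegative weighting of sets of items in which every item of $V$ receives total weight at least $1$.

**Observation 1.** *Consider any collection of packing constraints. If $V$ has a fractional cover of total weight at most $\chi$ by sets that satisfy them, then $1_V/\chi$ lies in the convex hull of their 0-1 solutions.*

Indeed, dividing the weights by $\chi$ and giving any remaining weight to the empty set yields a point of the hull that dominates $1_V/\chi$. The hull is closed downwards in the nonnegative orthant.

For a system $\mathcal F$, let $\chi_{\mathcal F}(S)$ be the least total weight of a fractional cover of $\mathcal F$ by $S$-bundles. Put

$$\delta_t(\mathcal F)=\max_{|S|=t}\frac{\chi_{\mathcal F}(S)}{|\mathcal F|}.$$

Lemmas 3 and 4 and Observation 1 show that $P^t$ has gap at least $1/\delta_t(\mathcal F)$ on the PIP of $\mathcal F$. We first obtain essentially the same bound for $Q^t$.

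### 4.1 Aggregated Rows

We stack copies of a system and scale the rows differently in each copy. Within almost every copy, an aggregated row is then dominated by a single original row.

**Lemma 7.** *Let $\mathcal F$ be a system of height $H$, and let $D\ge1$ be an integer. There is a unit-profit PIP with $m$ rows, $D|\mathcal F|$ items and coefficients of $O(D(H+1)m\log m)$ bits on which the gap of $Q^t$ is at least*

$$\left(\delta_t(\mathcal F)+m^3/D\right)^{-1}.$$

*Proof.* Put $M=2H+4$. For $d\in[D]$, define $\zeta^d\in\mathbb Z_+^m$ by $\zeta^d_j=Mdj$. Since $\zeta_j^{d+1}-\zeta_j^d=Mj>H$, Lemma 2 applies to $D$ copies of $\mathcal F$. Let $\mathcal G$ be the resulting system and take its PIP. The height of $\mathcal G$ is at most $H+MDm$, which gives the bound on the coefficients. By Lemma 3 the integral optimum is $1$.

Fix $\Lambda\in\mathbb R_+^{t\times m}$. Zero rows of $\Lambda$ impose no constraint, and we ignore them. Call a copy $d$ *bad* if some row $\mu$ of $\Lambda$ has positive entries $\mu_j,\mu_{j'}$ with $j\ne j'$ and

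$$\left|\log_\beta\frac{\mu_j\beta^{\zeta_j^d}}{\mu_{j'}\beta^{\zeta_{j'}^d}}\right|<\frac M2.$$

As $d$ varies, the logarithm runs through an arithmetic progression with difference $M(j-j')$. Each choice of $\mu$ and $\{j,j'\}$ therefore makes at most one copy bad. So at most $t\binom m2\le m^3$ copies are bad.

Let $d$ be a copy that is not bad, and write $\zeta=\zeta^d$. For each row $\mu$ of $\Lambda$, let $j(\mu)$ maximize $\mu_j\beta^{\zeta_j}$. Then

$$\mu_j\beta^{\zeta_j}\le\beta^{-H-2}\,\mu_{j(\mu)}\beta^{\zeta_{j(\mu)}}\qquad\text{for all }j\ne j(\mu).$$

Choose a $t$-set $S_d$ that contains every $j(\mu)$. By Lemma 4, the slacks of any nonempty $S_d$-bundle in copy $d$ satisfy

$$\sum_j\mu_j\sigma_j\ \ge\ \mu_{j(\mu)}\beta^{\zeta_{j(\mu)}}-\sum_{j\ne j(\mu)}m\,\mu_j\beta^{\zeta_j+H}\ \ge\ \mu_{j(\mu)}\beta^{\zeta_{j(\mu)}}\left(1-\frac{m^2}{\beta^2}\right)>0.$$

So every such bundle satisfies $\Lambda Ax\le\Lambda b$.

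Cover the bad copies by singletons, and cover each other copy $d$ optimally by $S_d$-bundles. The total weight is at most $\chi=(D\delta_t(\mathcal F)+m^3)|\mathcal F|$. This number does not depend on $\Lambda$, so Observation 1 gives $1_{\mathcal G}/\chi\in Q^t$. The profit of this vector is $D|\mathcal F|/\chi$. ∎

### 4.2 Simplex Instances

A single simplex system is vulnerable to a set $S$ made up of whole blocks. We therefore stack the systems for all choices of blocks, so that every $S$ behaves like a random set.

*Proof (Proposition 1).* Fix $N$. Enumerate all sequences $\pi$ of $q=\lfloor m/r\rfloor$ disjoint $r$-sets. Apply Lemma 2 to the systems $\mathcal F_\pi$, adding $k(N+1)$ to all exponents of the $k$th system. Call the result $\mathcal F$. Each $\mathcal F_\pi$ has the same number $q|Y_1|$ of items.

Fix $S$ with $|S|=t$. When $\pi$ is uniformly random, each block is a uniformly random $r$-set. The average number of blocks contained in $S$ is therefore $qp_r$. By Lemma 5 and (1),

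$$\frac{\chi_{\mathcal F}(S)}{|\mathcal F|}\le\frac{|Y|+qp_r|Y_1|}{q|Y_1|}=\frac1q\left(1+\frac{r-1}N\right)+p_r.$$

Apply Lemma 7, and let $D$ and $N$ tend to infinity. ∎

### 4.3 Grid Instances

*Proof (Theorem 3(1)).* Let $\ell=\lceil2\ln m/\lambda\rceil$ and $r=2\ell-1$. Since $\ln81\le\lambda\le\ln m$, we have $2\le\ell\le3\ln m/\lambda\le\ln m$. Let $q$ be the largest odd integer that is at most $m/r$. For large $m$ we have $q\ge m/(3\ell)$. Let $\mathcal F$ be the grid system with these parameters, and fix $S$ with $|S|=t$.

Give weight $1/\ell$ to each bundle from Lemma 6. The total weight is at most $2q^{r-1}$. Every item with $|B(\xi)\cap S|<\ell$ has at least $\ell$ tight rows outside $S$, and so is covered.

We cover the remaining items by singletons. Let $s_k$ be the fraction of layer $k$ that lies in $S$, so that $\sum_ks_k\le t/q$. By Lemma 6, the tight rows of a uniformly random item are independent and uniform in their layers. The fraction of items that remain is therefore at most

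$$\sum_{\substack{J\subseteq[r]\\|J|=\ell}}\prod_{k\in J}s_k\le\frac{(t/q)^\ell}{\ell!}\le\left(\frac{3et}m\right)^\ell\le\left(\frac tm\right)^{\ell/2}\le\frac1m.$$

The third inequality uses $3e<9\le\sqrt{m/t}$. Hence $\delta_t(\mathcal F)\le2/q+1/m$.

Lemma 7 with $D=m^4$ gives a gap of at least

$$\left(\frac2q+\frac2m\right)^{-1}\ge\frac q4\ge\frac m{12\ell}\ge\frac{m\lambda}{36\ln m}.$$

The instance has $m^4q^r=m^{O(\ln m/\lambda)}$ items, and its coefficients have $m^{O(1)}$ bits. ∎

### 4.4 Random Instances

*Proof (Theorem 3(2)).* Put $r=\lceil36\ln m\rceil$, $q=\lfloor m/r\rfloor$ and $n=\lfloor q^2/(64r)\rfloor$. Choose $r$ disjoint layers of $q$ rows each. For each $i\in[n]$, form $B_i$ by choosing one row uniformly from each layer, with all choices independent. Say that items $i$ and $i'$ *meet* if $B_i\cap B_{i'}\ne\emptyset$. Let every right-hand side be $m$, and set

$$a_{ji}=\begin{cases}m&\text{if }j\in B_i,\\0&\text{if }j\notin B_i\text{ and }j\in B_{i'}\text{ for some }i'\text{ that meets }i,\\1&\text{otherwise.}\end{cases}$$

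Call $j\in B_i$ *clean for* $i$ if there is no $i'\ne i$ with $j\in B_{i'}$ and $|B_i\cap B_{i'}|\ge2$. Call $i$ *good* if at most $r/8$ rows of $B_i$ are not clean for it. We claim that for large $m$ the following hold together with positive probability.

- (a) No two items are feasible together.
- (b) At least $n/2$ items are good.
- (c) For every $S$ with $|S|\le m/2$, at most $18m/r$ items have $|B_i\setminus S|<r/4$.

For (a), items that meet are clearly infeasible together. Fix $i\ne i'$. Let $Z$ be the union of the sets $B_{i''}$ over all $i''\ne i'$ that meet $i$, including $i''=i$. Apart from $i$, the number of such $i''$ is binomial with mean at most $nr/q\le q/64$. By the Chernoff bound, with probability $1-e^{-\Omega(q)}$ the set $Z$ contains at most half of each layer. Since $B_{i'}$ is independent of $Z$,

$$\Pr[B_{i'}\subseteq Z]\le2^{-r}+e^{-\Omega(q)}=o(n^{-2}).$$

If $i$ and $i'$ do not meet and $j\in B_{i'}\setminus Z$, then $a_{ji}+a_{ji'}=m+1$. So (a) holds with probability $1-o(1)$.

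For (b), the row of $B_i$ in a given layer fails to be clean with probability at most $nr/q^2\le1/64$. By Markov's inequality, an item fails to be good with probability at most $1/8$. A second application shows that (b) holds with probability at least $3/4$.

For (c), fix $S$. For large $m$, the mean of $|B_i\cap S|$ is at most $m/(2q)\le0.51r$. Hoeffding's inequality gives $\Pr[|B_i\setminus S|<r/4]\le e^{-r/9}$. Put $k=\lceil18m/r\rceil$. Since $n\le m^2\le e^{r/18}$, the probability that some $S$ has $k$ such items is at most

$$2^mn^ke^{-kr/9}\le2^me^{-kr/18}\le(2/e)^m.$$

This proves the claim. Fix an outcome that satisfies (a), (b) and (c). Its integral optimum is $1$.

For each row $j$, let $X_j$ be the set of items for which $j$ is clean. The sets $B_i$ with $i\in X_j$ intersect pairwise in exactly $\{j\}$, so $|X_j|\le q\le m$. We check that $X_j$ satisfies every row $j'\ne j$. If some member has size $m$ in row $j'$, then all other members have size $0$ there. Otherwise the load is at most $|X_j|\le m$.

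Fix $S$ with $|S|=\lfloor m/2\rfloor$, and give weight $8/r$ to each $X_j$ with $j\notin S$. A good item with $|B_i\setminus S|\ge r/4$ lies in at least $r/8$ of these sets, and so is covered. By (c), the other good items can be covered by at most $18m/r$ singletons. The total weight is at most $26m/r$.

By Observation 1, the vector with value $r/(26m)$ on the good items and $0$ elsewhere lies in $P^{\lfloor m/2\rfloor}$. By (b), its profit is at least $nr/(52m)=\Omega(m/\log^2m)$. ∎

## 5 Integrality Gap Upper Bound

An item that does not fit alone has value $0$ throughout $P^t$, so we delete all such items. Any row with $b_j=0$ is then a zero row. We may therefore rescale so that every $b_j=1$. We also rescale the profits so that the integral optimum is $1$, which implies $w_i\le1$ for all $i$.

We assign to each item a set of *critical* rows, in which it is large relative to its profit. Items with many critical rows are limited by the single rows. Items with few critical rows are limited by a random set of $t$ rows.

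**Lemma 8.** *Suppose that sets $C_i\subseteq[m]$ and a number $\gamma$ have the following properties.*

- *(a) If a set $X$ of items satisfies row $j$, then $\sum_{i\in X:\,j\in C_i}w_i\le\gamma$.*
- *(b) If $X$ satisfies the rows in $S$ and $C_i\subseteq S$ for all $i\in X$, then $w(X)\le1$.*

*Then $w^Tx\le\gamma m/(\ell+1)+1/p_\ell$ for all $x\in P^t$ and $0\le\ell\le t$.*

*Proof.* Since $x\in K_I(\{j\})$ for every $j$, property (a) gives

$$(\ell+1)\sum_{i:\,|C_i|>\ell}w_ix_i\le\sum_{j=1}^m\ \sum_{i:\,j\in C_i}w_ix_i\le\gamma m.$$

By (b), the inequality $\sum_{i:\,C_i\subseteq S}w_ix_i\le1$ is valid for $K_I(S)$. Average it over all $t$-sets $S$. An item with $|C_i|\le\ell$ is counted with probability at least $p_\ell$, so

$$p_\ell\sum_{i:\,|C_i|\le\ell}w_ix_i\le1.$$

Combining the two bounds proves the lemma. ∎

*Proof (Proposition 2).* For general profits, let $C_i=\{j:a_{ji}>w_i/2\}$. Property (a) holds with $\gamma=2$. Suppose that (b) fails for $X$, and take a minimal $X'\subseteq X$ with $w(X')>1$. Then $w(X')\le2$. The set $X'$ satisfies the rows in $S$, and its load on any other row is at most $w(X')/2\le1$. So $X'$ is feasible and beats the optimum, a contradiction.

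For unit profits, let $c$ be the largest size of a feasible set, so that $w_i=1/c$ after rescaling. Let $C_i=\{j:a_{ji}>1/(c+1)\}$. At most $c$ items that are critical in a row fit in that row, so (a) holds with $\gamma=1$. If (b) failed for $X$, then $X$ would have at least $c+1$ members. Any $c+1$ of them satisfy the rows in $S$, and their load on any other row is at most $1$. This contradicts the choice of $c$. ∎

*Proof (Proposition 3).* Let $x\in P^t$, and put $C_i=\{j:a_{ji}>1/2\}$. We split the items into three classes. The class $I_0$ consists of those with $C_i=\emptyset$. The class $I_1$ consists of those with $|C_i|=1$ and $w_i>1/2$. The class $I_2$ contains all the others.

Every $i\in I_2$ has $w_i\le|C_i|/2$. The inequality $\sum_{i:\,j\in C_i}x_i\le1$ is valid for $K_I(\{j\})$. Summing over $j$ shows that $I_2$ contributes at most $m/2$ to $w^Tx$.

Two items of $I_1$ whose critical rows lie in $S$ cannot together satisfy the rows in $S$. If they did, they would be feasible and have profit greater than $1$. Hence $\sum_{i\in I_1:\,C_i\subseteq S}w_ix_i\le1$ is valid for $K_I(S)$. Averaging over $S$ shows that $I_1$ contributes at most $m/t$.

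For $I_0$ we use sorted alteration as in [1]. Sample each $i\in I_0$ independently with probability $\eta x_i$, where $\eta=1/(4\sqrt m)$. For each row, fix an order of $I_0$ by nonincreasing size. Discard a sampled item if, in some row, its size together with the sizes of the sampled items before it exceeds $1$. The surviving items are feasible.

Fix $i$ and $j$. Let $E$ be the set of sampled items that precede $i$ in row $j$, let $y$ be their total size, and put

$$\Sigma=\sum_{k,k'\in E,\ k\ne k'}a_{jk}a_{jk'},$$

where the sum is over ordered pairs. The variable $\Sigma$ is independent of whether $i$ is sampled, and $\mathbb E\,\Sigma\le\eta^2$.

Suppose that row $j$ discards $i$, so that $y>1-a_{ji}$. If $a_{ji}\le1/4$, then $\Sigma\ge y(y-1/2)>3/16$. Otherwise $y>1/2$ forces $E$ to contain at least two items, each of size greater than $1/4$. In both cases $\Sigma>1/8$, which has probability at most $8\eta^2=1/(2m)$.

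By a union bound over the rows, a sampled item survives with probability at least $1/2$. The expected profit of the survivors is at most the optimum, so $\frac\eta2\sum_{i\in I_0}w_ix_i\le1$. Thus $I_0$ contributes at most $8\sqrt m$. ∎

## 6 Conclusion

We have determined the worst-case gap of $t$-row cuts on packing programs, with or without aggregation, up to an absolute constant at every level. Some finer questions remain.

For general profits and $t\gg\sqrt m$, our two bounds on the leading constant differ by a factor of $2$. We do not know whether $g\sim g_1$ in this range. We have also not found the leading constant at the transitions $t=\Theta(m^{1-1/r})$. These include constant $t$, where our bounds place $g(m,t)/m$ asymptotically between $1/2$ and $1/2+1/t$.

At level $m/2$, the polynomial-size instances of Theorem 3 fall short of the worst case by a factor of $\log m$, and it would be interesting to close this difference. Finally, all of our lower bounds use items that nearly fill some rows and are tiny in others. The rate of convergence for 0-1 matrices, and for all-or-nothing flow along fixed paths in general graphs, may be quite different.

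## References

1. N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* 8 (2012), 533–565.
2. M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. *Mathematical Programming* 171 (2018). arXiv:1606.08951.
3. A. Chakrabarti, C. Chekuri, A. Gupta, A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica* 47 (2007), 53–78.
4. C. Chekuri, K. Quanrud, M. R. Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. *Mathematical Programming* 183 (2020). arXiv:1902.08698.
5. H. Crowder, E. L. Johnson, M. Padberg. Solving large-scale zero-one linear programming problems. *Operations Research* 31 (1983), 803–834.
6. S. S. Dey, A. Iroume, G. Wang. The strength of multi-row aggregation cuts for sign-pattern integer programs. arXiv:1711.06963, 2017.
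7. S. S. Dey, M. Molinaro, Q. Wang. Analysis of sparse cutting-planes for sparse MILPs with applications to stochastic MILPs. arXiv:1601.00198, 2016.
8. F. Eisenbrand, S. Fiorini, L. Rohwedder, J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.
9. A. Jozefiak, F. B. Shepherd, N. Weninger. A knapsack intersection hierarchy applied to all-or-nothing flow in trees. arXiv:2201.02914, 2022.
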